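# Statistical-Query Learning at Zero Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

How many statistical queries does distribution-independent learning need when every answer is exact? We determine the order, at fixed error below $1/4$, for three classes defined by planar lines, and find that dimension complexity does not govern it. Halfplanes on an integer grid with $n$-bit points have dimension at most three. Yet they take $\Theta(\log n)$ exact queries with randomization and $\Theta(n/\log n)$ without it. In particular, no finite query budget learns halfplanes in $\mathbb R^2$. Incidence flips, whose dimension can be exponential in $n$, take $O(1)$ exact queries. For random flips, the optimal count at every sufficiently small tolerance $\tau$ is $\Theta(1+n/\log(1/\tau))$ with high probability. Monochromatic rectangles remain necessary for deterministic learning: $m$ exact queries and error below $1/2$ force rectangle ratio at least $2^{-6m-4}$. Lines over prime fields show that this exponent has the right order and that determinism is needed. Computation is uncharged throughout.

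**Keywords:** Statistical queries, tolerance, halfplanes, dimension complexity, monochromatic rectangles

## 1. Introduction

How much of a statistical-query learner's budget is spent because its answers are imprecise? Mausberg (2026) shows that random incidence flips on $n$-bit inputs have dimension complexity $2^{\Omega(n)}$ and take $\Theta(n)$ queries at a fixed tolerance. His query lower bound and his general dimension upper bound both count $\lceil1/\tau\rceil$ possible answers per query. Both become empty as the tolerance $\tau$ tends to zero. We ask what remains in that limit. An exact answer has room to name any hypothesis, but the learner must read it without knowing the marginal that produced it.

The answer reverses the order suggested by dimension. For incidence flips, all growth in the query count is due to precision: a constant number of exact queries suffices. For halfplanes, no precision makes the count bounded, and a deterministic learner gains only a constant factor from more than $O(\log n)$ bits per answer. We prove matching bounds for both classes, which also settles the dependence on small tolerances that Mausberg leaves open for his family. We then prove a partial converse to his rectangle learner: every class with a short deterministic learner has large monochromatic rectangles, at any precision.

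Earlier work mainly concerns polynomial resources. Feldman (2017) characterizes statistical-query complexity with losses that depend on the tolerance. Patel (2026) and Mausberg (2026) separate learning from dimension at inverse-polynomial or constant tolerance. Abbe et al. (2021) show that sufficiently precise mini-batch queries simulate examples, at a cost of $O(n)$ queries each. The closest bounds for exact answers concern sparse recovery. Locating a dominant coordinate among $2^n$ takes $\Theta(\log n)$ adaptive linear measurements (Indyk et al., 2011; Price and Woodruff, 2013). We use that upper bound. The lower bound does not transfer directly: it uses signed Gaussian noise, whereas a learner measures a nonnegative vector consistent with a target and need not locate anything. Indeed, thresholds take one exact query (Remark 2).

### 1.1. Proof overview

An exact answer can be concealed by a light example whose weight is unknown. That example must have a large query value and a label that reveals little. We obtain such examples from a tree of halfplane instances, in which the copies beside the true one are alternately all positive and all negative. Similar nested instances appear in streaming lower bounds for planar linear programming (Chan and Chen, 2007).

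A measurement is eliminated by solving it for the weight of one such copy. Later measurements remain linear after the substitution. This is round elimination (Miltersen et al., 1998), with Gaussian elimination in place of a bound on message length. Against randomized learners, the branching grows doubly exponentially. Against deterministic learners, we choose the path online and spend $O(\log m)$ binary levels per query on average.

For rectangles, we answer queries with the coordinates of a Yao–Yao center (Yao and Yao, 1985). Alon et al. (2005) used this partition to find rectangles in a fixed representation. Its center can be built one coordinate at a time (Lehec, 2009), so the argument extends to adaptively chosen coordinates.

### 1.2. Main result

Let $m_\tau$ and $m_\tau^{\det}$ be the optimal randomized and deterministic query counts at tolerance $\tau$. Let $n$ be the input length and put $b=\log_2(1/\tau)$, with $b=\infty$ at $\tau=0$. The remaining definitions are in Sections 2 and 4–6.

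**Theorem 1 (Query counts at vanishing tolerance).** Fix $0<\varepsilon<1/4$. There is $\tau_0>0$ such that the following hold for $0\le\tau\le\tau_0$ and sufficiently large $N$ and primes $p$. Constants depend only on $\varepsilon$.

1. The grid halfplanes $\mathcal P_N$ satisfy
$$m_0=\Theta(\log n),\qquad m_\tau^{\det}=\Theta\!\left(\frac{n}{\min\{b,\log n\}}\right).$$
2. Every incidence flip at scale $N$ has $m_\tau^{\det}=O(1+n/b)$. With probability $1-o(1)$, a random flip has $m_\tau=\Omega(1+n/b)$ for all such $\tau$.
3. The nonvertical lines in $\mathbb F_p^2$ have $m_0\le2$ and $m_0^{\det}=\Theta(n)$.
4. Every finite class satisfies
$$\operatorname{rect}(\mathcal H)\ge2^{-6m_0^{\det}-4},\qquad \Omega(\operatorname{VC}(\mathcal H))\le m_0\le\operatorname{Ldim}(\mathcal H).$$

**Proof.** Theorems 6 and 7 give part 1. Section 5 gives part 2, and Corollary 10 gives part 3. Part 4 combines Theorems 3 and 9. ∎

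| Class | Dimension | Rectangle ratio | $m_0$ | $m_0^{\det}$ |
|---|---|---|---|---|
| Random incidence flips | $\Theta(2^{n/3})$ | $\Omega(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| Grid halfplanes | $\le3$ | $\Omega(1)$ | $\Theta(\log n)$ | $\Theta(n/\log n)$ |
| Lines over $\mathbb F_p$ | unbounded | $\le1/p$ | $\Theta(1)$ | $\Theta(n)$ |

## 2. Learning and measurement models

Let $\mathcal H\subseteq\{-1,+1\}^X$ be a nonempty class on $Q\ge2$ points, and put $n=\lceil\log_2Q\rceil$. A predictor $g$ has loss $\Pr_{z\sim D}[g(z)\ne h(z)]$ under the marginal $D$ and target $h$. We set $\operatorname{sign}(0)=+1$.

**Statistical queries.** The oracle answers $q:X\times\{-1,+1\}\to[-1,1]$ with any value within $\tau$ of $\mathbb E_Dq(z,h(z))$ (Kearns, 1998). A learner must have expected loss at most $\varepsilon$ for every marginal, target, and valid oracle. It may be adaptive and improper, and its query budget is worst-case. Its queries and output are Borel functions of its seed and past answers, extended arbitrarily to impossible histories. At $\tau=0$, rescaling removes the restriction on the range of $q$.

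From now on, $0<\varepsilon<1/2$ is fixed unless stated otherwise. Choose $0<\gamma<1/2$ with
$$\frac{(1-\gamma)(1/2-\gamma)}{1+\gamma}>\varepsilon.\tag{1}$$

**Measurements.** We describe an instance by nonnegative vectors $W^+,W^-\in\mathbb R^X$, supported on the positive and negative points of its target. The marginal is proportional to their sum. A *measurement of side $s$* returns $\langle q,W^s\rangle$ for a chosen $q\in\mathbb R^X$. An exact $m$-query learner can be run with $2m+2$ measurements of sides $+,-,+,-,\dots$. The first pair gives the total mass, and each later pair gives one answer.

**Dimension and rectangles.** The dimension complexity $\operatorname{dc}(\mathcal H)$ is the sign-rank of the truth table. The rectangle ratio (Hatami et al., 2022) is
$$\operatorname{rect}(\mathcal H)=\inf_{\mu,\nu}\ \max_{S\times T\text{ monochromatic}}\mu(S)\nu(T),$$
where $\mu$ and $\nu$ are distributions on $X$ and $\mathcal H$. It is at least $2^{-2\operatorname{dc}(\mathcal H)-2}$ (Alon et al., 2005; Hatami et al., 2022). The Littlestone dimension $\operatorname{Ldim}(\mathcal H)$ is the optimal deterministic online mistake bound (Littlestone, 1988).

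**Remark 2 (Thresholds).** Let $X=[Q]$, with $h(x)=-1$ exactly when $x\le\theta$, for some $\theta\in\{0,\dots,Q\}$. Put $R=2Q/\varepsilon$ and query $a=\sum_{x:h(x)=-1}R^xD(x)$. Output the largest $\hat\theta\in[Q]$ with $a\ge\varepsilon R^{\hat\theta}/Q$, or zero if there is none. Since $a\le R^\theta$, we have $\hat\theta\le\theta$. Each point in $(\hat\theta,\theta]$ has mass below $\varepsilon/Q$. Thus one deterministic exact query suffices.

## 3. Monochromatic rectangles from a learner

Mausberg (2026, Proposition 13) bounds the dimension of a deterministically learnable class by $\lceil1/\tau\rceil^m$. The resulting rectangle bound is doubly exponential in $m$ and vanishes with $\tau$. Both losses can be avoided.

**Theorem 3 (Rectangles are necessary).** If a deterministic learner makes $m$ exact queries and always has loss below $1/2$, then $\operatorname{rect}(\mathcal H)\ge2^{-6m-4}$.

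The proof uses a discrete form of the Yao–Yao construction, proved in Appendix A.

**Lemma 4 (Online center).** Fix a distribution $\mu$ on $X$. Given functions $f_1,\dots,f_k:X\to\mathbb R$, one can choose numbers $c_j$, each depending only on $\mu,f_1,\dots,f_j$, with the following property. There are at most $2^k$ sets, called cells, each of $\mu$-mass at least $4^{-k}$. Every set meeting all cells supports a distribution $P$ with $\mathbb E_Pf_j=c_j$ for all $j$.

**Proof of Theorem 3.** Fix $\mu,\nu$ and put $k=2m+1$. When the learner asks $q_i$, give the lemma $f_{2i-1}=q_i(\cdot,+1)$ and $f_{2i}=q_i(\cdot,-1)$. Answer $(c_{2i-1}+c_{2i})/2$. Let $f_k$ be the final predictor.

Suppose some $h$ takes both labels in every cell. The lemma gives distributions $P_+$ and $P_-$ on its two label sets, each with expectations $c_1,\dots,c_k$. Under $D=(P_++P_-)/2$, all our answers are exact. The loss is
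$$\frac{1-c_k}{4}+\frac{1+c_k}{4}=\frac12,$$
a contradiction. Hence every hypothesis is constant on some cell. One cell and one color account for $\nu$-mass at least $2^{-k-1}$. Their rectangle has mass at least $2^{-3k-1}$. ∎

## 4. Halfplanes

Let $\mathcal P_N$ consist of the functions $\operatorname{sign}(y-\alpha x-\beta)$, where all four quantities are integers with
$$|x|,|\alpha|\le N,\qquad |y|,|\beta|\le N^2.\tag{2}$$
Here $n=\Theta(\log N)$. The score $y-\alpha x-\beta+1/2$ represents the class in dimension three, with normalized margin $N^{-O(1)}$.

### 4.1. Alternating trees

Fix integers $T\ge1$ and $B_1,\dots,B_J\ge2$. At level zero, the domain is $X_0=[2^T-1]$. The hypotheses are $\operatorname{sign}(x-\theta)$ for $\theta\in\{1/2,3/2,\dots,2^T-1/2\}$.

At level $j$, the domain $X_j$ consists of $B_j$ disjoint copies of $X_{j-1}$. A hypothesis selects one copy and agrees there with a level-$(j-1)$ hypothesis. On all other copies it equals $s_j=(-1)^j$.

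**Proposition 5 (Planar embedding).** If $N\ge2^{T+1}\prod_{j=1}^J(11B_j)$, the level-$J$ table is a subtable of $\mathcal P_N$.

The copies are placed along a parabola that opens upward or downward according to $s_j$. Appendix B gives integer coordinates.

**Theorem 6 (Halfplane lower bounds).** For sufficiently large $N$,
$$m_0(\mathcal P_N)\ge\tfrac14\log_2n-O_\varepsilon(1),\qquad m_0^{\det}(\mathcal P_N)=\Omega_\varepsilon(n/\log n).$$
For $0<\tau\le1/2$, also $m_\tau(\mathcal P_N)=\Omega_\varepsilon(n/b)$.

**Why alternation matters.** The query in Remark 2 finds an extreme negative example. At a negative level of the tree, that example can lie in an irrelevant copy. Positive examples identify the relevant copy, but at the next level they face the same obstacle. Appendix C turns this into a recurrence for the success probability.

A learner for all halfplanes in $\mathbb R^2$ would learn every $\mathcal P_N$. Therefore no finite number of exact queries achieves any fixed error below $1/2$ on that class.

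### 4.2. Matching learners

**Theorem 7 (Upper bounds).**

(a) Every finite class has $m_0=O_\varepsilon(\operatorname{VC}(\mathcal H)\log(n+1))$.

(b) Let $L\ge2$ and $\phi:X\to\mathbb R^d\setminus\{0\}$. Suppose each $h\in\mathcal H$ has a unit vector $w$ with $h(z)\langle w,\phi(z)\rangle\ge2^{-L}\|\phi(z)\|$ for all $z$. For $0\le\tau\le\tau_0(d,\varepsilon)$,
$$m_\tau^{\det}=O_{d,\varepsilon}\big(L/\min\{b,\log L\}\big).$$

Part (a) combines sparse recovery with sampling by random rescaling (Andoni et al., 2011). Part (b) combines a clipped residual update, as in Feldman (2012), with rescaling in the spirit of Dunagan and Vempala (2008). At the smaller tolerances, a round either reduces squared error by $\Omega(L^{-2/3})$ or shrinks an ellipsoid by a power of $L$. Appendix D has both proofs. For $\mathcal P_N$, take $d=3$ and $L=\Theta(n)$.

## 5. Incidence flips at every small tolerance

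At scale $N$, points $(x,y)$ and line indices $(\alpha,\beta)$ both range over $[N]\times[2N^2]$. In an *incidence flip* (Hatami et al., 2022; Mausberg, 2026), row $(\alpha,\beta)$ has arbitrary signs on $y=\alpha x+\beta$ and is positive elsewhere. A random flip uses independent fair signs on the incidences.

**Theorem 8 (Moment learner).** For $0<\tau\le\varepsilon/64$, every incidence flip has a deterministic learner using
$$O\!\left(1+\frac{\log N}{\log(\varepsilon/\tau)}\right)$$
queries. The implied constant is absolute.

**Why every bit is usable.** A negative example satisfies a linear equation in the target's parameters. An average of these equations is again an equation, so its accuracy is limited only by the tolerance. Appendix E gives the algorithm. Running it with $\tau=\varepsilon/(64N)$ shows that $m_0^{\det}=O(1)$.

For fixed $\varepsilon<1/4$, Mausberg (2026, Theorem 12) proves that, with probability $1-o(1)$, a random flip satisfies
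$$m_\tau\ge\frac{\log_2N-O_\varepsilon(1)}{\log_2\lceil1/\tau\rceil}\qquad\text{for all }0<\tau<1.$$
Also, any class with two distinct hypotheses needs at least one query. These bounds match Theorem 8.

## 6. Randomized learners and general bounds

**Theorem 9 (Two combinatorial bounds).** Every finite class satisfies
$$\Omega_\varepsilon(\operatorname{VC}(\mathcal H))\le m_0(\mathcal H)\le\operatorname{Ldim}(\mathcal H).$$

For the upper bound, the learner guesses a wide interval containing none of the marginal's point masses. One query then returns a counterexample. For the lower bound, Carathéodory's theorem reproduces each transcript on a small support, and a volume estimate replaces the count of transcripts. Appendix F gives the proofs.

**Corollary 10 (Finite-field lines).** Let each hypothesis be negative exactly on one nonvertical line in $\mathbb F_p^2$. Then $m_0\le2$, $\operatorname{rect}\le1/p$, and $m_0^{\det}=\Theta(\log p)$.

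**Proof.** Two negative points determine the target, so $\operatorname{Ldim}\le2$. A deterministic learner finds up to two negative support points by binary search, using $O(\log p)$ exact queries. It outputs their line, or memorizes the negative support if there are fewer than two.

Take uniform weights on points and lines. A negative rectangle has a singleton side and mass at most $p^{-3}$. For nonempty $S$, the number of its points on a random line has mean $|S|/p$. Its variance is at most $|S|/p$, because two points lie on at most one line. By Chebyshev's inequality, at most a $p/|S|$ fraction of lines avoid $S$. Positive rectangles thus have mass at most $1/p$. Apply Theorem 3. ∎

## 7. Discussion

Bounded dimension is neither necessary nor sufficient for a bounded number of exact queries. A rectangle ratio bounded away from zero is necessary for deterministic learners, but halfplanes show that it is not sufficient. We do not have a combinatorial characterization of bounded $m_0$, nor the optimal randomized count for halfplanes at intermediate tolerances. The learner in Theorem 9 uses extremely precise answers and is not claimed to be efficient.

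## Appendix A. The online center

We prove Lemma 4 by defining $c_k^S(f_1,\dots,f_k)$ for every $S$ with $\mu(S)>0$, by induction on $k$. We maintain the inequality
$$c_k^S(f_1,\dots,f_{k-1},f')-c_k^S(f_1,\dots,f_{k-1},f)\le\max_S(f'-f).\tag{3}$$

Let $c_1^S(f_1)$ be the lower median of $f_1$ under $\mu$ conditioned on $S$. It satisfies (3). Put $u=f_1-c_1^S$, and split $S$ into $S_-,S_0,S_+$ according to whether $u$ is negative, zero, or positive.

If $\mu(S_0)\ge\mu(S)/4$, set $c_k^S=c_{k-1}^{S_0}(f_2,\dots,f_k)$. Then (3) is inherited.

Otherwise both $S_+$ and $S_-$ have mass at least $\mu(S)/4$. Choose $v_2,v_3,\dots$ successively so that
$$c_{j-1}^{S_+}(f_2-v_2u,\dots,f_j-v_ju)=c_{j-1}^{S_-}(f_2-v_2u,\dots,f_j-v_ju),$$
and let $c_j^S$ be the common value. By (3), both sides are continuous in $v_j$. The left side decreases at rate at least $\min_{S_+}u>0$, and the right side increases. Hence $v_j$ exists and is unique.

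To verify (3), let $v,v'$ be the last coefficients for $f,f'$. If $v'\ge v$, then $(f'-v'u)-(f-vu)\le f'-f$ on $S_+$, so the left side gives (3). If $v'\le v$, use $S_-$ and the right side.

It remains to construct at most $2^k$ cells inside $S$, each of mass at least $4^{-k}\mu(S)$. For $k=0$, use $S$ itself. In the first case above, use the cells for $S_0$, on which $f_1=c_1^S$. In the second, use the cells for both $S_+$ and $S_-$, with the functions $f_j-v_ju$.

A set $U$ meeting all these cells supports distributions $P_\pm$ on $U\cap S_\pm$ with
$$\mathbb E_{P_\pm}(f_j-v_ju)=c_j^S\qquad(2\le j\le k).$$
Since $\mathbb E_{P_+}u>0>\mathbb E_{P_-}u$, some mixture has $\mathbb Eu=0$. It has $\mathbb Ef_j=c_j^S$ for every $j$. Taking $S=X$ proves the lemma. ∎

## Appendix B. Geometry of the alternating tree

We prove Proposition 5, keeping all scores nonzero. At level zero, send $x$ to $(2x,0)$ and $\theta$ to $(\alpha,\beta)=(-1,2\theta)$. This satisfies (2) at scale $2^{T+1}$.

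Suppose level $j-1$ is embedded at scale $N$. Put $s=s_j$, $B=B_j$, and $R=5N$. In copy $a\in[B]$, use
$$(x,y)\mapsto(aR+x,\ sa^2R^2+2saRx+y),$$
$$(\alpha,\beta)\mapsto(2saR+\alpha,\ \beta-\alpha aR-sa^2R^2).$$
The copies are disjoint and satisfy (2) at scale $11BN$.

For a point in copy $a'$ and a line in copy $a$, put $\Delta=(a'-a)R$. The new score is
$$s\Delta^2+\Delta(2sx-\alpha)+(y-\alpha x-\beta).$$
If $a'=a$, this is the old score. Otherwise $|\Delta|\ge5N$, so $\Delta^2>3N|\Delta|+3N^2$ and the sign is $s$. ∎

## Appendix C. Halfplane lower bounds

### C.1. A random instance

We define a random instance at each level, together with a *core* of $T$ labeled points.

At level zero, choose $\theta$ uniformly. The core consists of the $T$ points visited by binary search for $\theta$. Each has weight $1/T$, and there is no other mass.

At level $j$, write $B=B_j$, $s=s_j$, and $\delta=B^{-2}$. Draw independent level-$(j-1)$ instances $W_a$, one in each copy. Independently draw a uniform $c\in[B]$ and uniform variables $\xi_a\in[0,1]$. Set
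$$W^s=W_c^s+\delta\sum_{a\ne c}\xi_aW_a^s,\qquad W^{-s}=W_c^{-s}.\tag{4}$$
The target selects copy $c$ and uses its target there. It labels (4) correctly. The core is inherited from copy $c$ and has total weight one. The whole instance has weight at most $\prod_{i\le j}(1+1/B_i)$.

Call a predictor *successful* if it errs on at most $(1/2-\gamma)T$ core points. Let $p_j$ be the supremum of the success probability at level $j$ over deterministic algorithms making measurements of sides $s_j,\dots,s_1$.

The labels in a binary search are independent fair signs, and each visited point is determined by the preceding labels. A fixed predictor therefore makes $\operatorname{Bin}(T,1/2)$ mistakes. Hoeffding's inequality gives
$$p_0\le e^{-2\gamma^2T}.\tag{5}$$

### C.2. Eliminating one measurement

**Lemma 11 (Elimination).** For $j\ge1$, we have $p_j\le1/B_j+3B_j^2\,p_{j-1}$.

**Proof.** Let $q$ be the first measurement, and put $Y_a=\langle q,W_a^s\rangle$. Let $\pi$ maximize $|Y_a|$ over $a\ne c$, breaking ties by index. At most one copy is a strict maximizer over all $B$ copies, and $c$ is independent of the $Y_a$. Hence the event $G=\{|Y_c|\le|Y_\pi|\}$ fails with probability at most $1/B$.

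Condition on $c$, the instances outside copy $c$, and the $\xi_a$ with $a\ne\pi$. The instance in copy $c$ and the variable $\xi_\pi$ remain independent, with their original laws.

If $Y_\pi=0$, the first answer is zero on $G$. Fix $\xi_\pi$ as well. Each later measurement is a known constant plus a measurement of $W_c$. Thus success and $G$ occur together with probability at most $p_{j-1}$.

Suppose $Y_\pi\ne0$, and put
$$t=\xi_\pi+\frac{Y_c}{\delta Y_\pi}.$$
The first answer is a known constant plus $\delta Y_\pi t$. A later measurement $q'$ of side $s$ equals a known constant plus
$$\delta t\,\langle q',W_\pi^s\rangle+\Big\langle q'-\frac{\langle q',W_\pi^s\rangle}{Y_\pi}\,q,\ W_c^s\Big\rangle.$$
Given $t$, this takes one measurement of $W_c^s$. Measurements of side $-s$ already involve only $W_c$.

For every fixed real $t$, these formulas define an algorithm $\mathcal A_t$ at level $j-1$, whose output is the original output restricted to copy $c$. At the true value of $t$, it reproduces the original run. On $G$, that value lies in $[-1/\delta,\,1+1/\delta]$. For fixed $W_c$, the substitution $\xi_\pi\mapsto t$ is a translation. Therefore, conditionally,
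$$\Pr[\text{success and }G]\le\int_{-1/\delta}^{1+1/\delta}\Pr[\mathcal A_t\text{ succeeds}]\,dt\le3B^2p_{j-1}.$$
Adding the probability that $G$ fails proves the lemma. ∎

Given $m$, choose
$$J=2m+2,\qquad B_j=\lceil4/\gamma\rceil^{4^{J-j}}\quad(0\le j\le J),\qquad T=\lceil\gamma^{-2}\ln B_0\rceil.$$
Then $p_0\le2/B_0$. Since $B_{j-1}=B_j^4$ and $B_j\ge6$, induction gives
$$p_j\le1/B_j+6/B_j^2\le2/B_j.$$
In particular, $p_J\le\gamma$. The total weight is at most $e^{2/B_J}\le1+\gamma$.

Fix the seed of an $m$-query learner and run it with $J$ alternating measurements. Its average loss is at least the left side of (1). The same holds after averaging over seeds, so it fails on some instance. Proposition 5 embeds these instances at a scale whose logarithm is $O_\gamma(16^m)$. This proves the first bound of Theorem 6.

For the bound at positive tolerance, use level zero with $T=\lfloor\log_2N\rfloor-1$. An oracle that rounds to $\lceil1/\tau\rceil$ fixed values leaves at most $\lceil1/\tau\rceil^m$ outputs per seed. By (1) and (5), a learner must satisfy $\lceil1/\tau\rceil^me^{-2\gamma^2T}>\gamma$. Hence $m=\Omega_\varepsilon(n/b)$.

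### C.3. A deterministic adversary

Take $T=1$ and all $B_j=2$. The points are the leaves of a binary tree. Each leaf is selected by two hypotheses, which differ only at that leaf. For an algorithm making $k=2m+2$ measurements, put
$$\delta=\frac{\gamma}{k+1},\qquad\kappa=\frac{\delta}{2k},\qquad\Lambda=k\log_2(4/\kappa),\qquad J=\lceil7\Lambda\rceil+2.$$

**The invariant.** The adversary keeps a current subtree, a set $S$ of its leaves, numbers $a_+,a_-,\rho$, and an affine map $U\mapsto W(U)$. Here $U=(U^+,U^-)$ is supported on $S$. The map acts separately on the two sides. It adds weights at points outside the subtree, with labels shared by all hypotheses selecting a leaf of the subtree. We require:

- For every $U$, the vector $W(U)$ produces all answers given so far.
- If $U\ge0$ and each $U^s$ has mass within $\rho$ of $a_s$, then $W(U)\ge0$ and each of its sides has mass at most $1+\gamma$.

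Initially $S$ contains all leaves, $W(U)=U$, $a_\pm=1+k\delta$, and $\rho=\delta$.

**Choosing an example to conceal the answer.** The next measurement, of side $s$, is a known constant plus $\langle q,U^s\rangle$ for some $q$. It suffices to report the latter term. Changing its sign if necessary, we retain at least half of $S$ and assume that $q\ge0$ there.

Now descend the tree, intersecting $S$ with each chosen child.

- At a level of sign $-s$, choose a child holding at least half of $S$.
- At a level of sign $s$, if a child holds more than three quarters of $S$, choose it. Call this a *gain*.
- Otherwise let $e$ maximize $q$ on $S$. Choose the child not containing $e$, and stop descending.

Every hypothesis of the new subtree labels $e$ with $s$. If $q(e)>0$, rescale so that $q(e)=1$. If $q(e)=0$, the measurement vanishes on $S\cup\{e\}$. In that case report zero, and perform the following update with $q\equiv1$ without reporting anything further.

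**Answering.** We have $0\le q\le1$ on $S$. Retain at least a $\kappa$ fraction of $S$ on which $|q-v|\le\kappa$, for some $v\in[0,1]$. Report
$$y=\delta+v(a_s-\delta).$$
Given $U'$ on the retained set, form $U$ by adding weight $w=y-\langle q,U'^s\rangle$ at $e$, on side $s$. Then $\langle q,U^s\rangle=y$. Compose $U'\mapsto U$ with the old affine map. The new parameters are $a_s'=a_s-\delta$, $a'_{-s}=a_{-s}$, and $\rho'=\rho-2\kappa$.

To check the second requirement, let $U'^s\ge0$ have mass $a_s'+r$, where $|r|\le\rho'$. This mass is at most two, so $\langle q,U'^s\rangle=v(a_s'+r)+\eta$ with $|\eta|\le2\kappa$. Hence
$$w=\delta-vr-\eta\ge\delta-\rho\ge0.$$
The mass of $U^s$ differs from $a_s$ by $|(1-v)r-\eta|\le\rho$. The invariant is preserved.

**The tree is deep enough.** Consider the density of $S$ among the leaves of the current subtree. A gain multiplies it by at least $3/2$. All other operations for one measurement together multiply it by at least $\kappa/4$. Since density is at most one, there are at most $2\Lambda$ gains.

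Signs alternate, so the total descent is at most $2(2\Lambda+k)\le6\Lambda$ levels. The procedure never reaches a leaf, and it ends with $|S|\ge2^{J-7\Lambda}\ge4$.

**Defeating the output.** Choose distinct $z,z'\in S$ on which the output agrees. One of the two hypotheses selecting $z$ labels them differently. Let $U$ give the positive point weight $a_+$ and the negative point weight $a_-$. Both weights are at least one. Then $W(U)$ is a valid instance producing the transcript, and the loss is at least $1/(2(1+\gamma))>\varepsilon$.

Proposition 5 embeds the tree at scale $4\cdot22^J$, where $J=O_\gamma(k\log k)$. Thus $m=\Omega_\varepsilon(n/\log n)$, which completes Theorem 6. ∎

## Appendix D. The matching learners

### D.1. Extracting examples

We use Lemma 3.3 of Indyk et al. (2011). There is an absolute constant $C$ such that, if a coordinate of $x\in\mathbb R^M$ has magnitude at least $C$ times the Euclidean norm of the rest, then $O(\log\log M)$ adaptive linear measurements identify it with probability at least $1/2$. We cut off every run at this budget.

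Let $W$ be the unknown distribution on the $2Q$ labeled examples. Draw independent rate-one exponentials $E_e$, and put $w(e)=W(e)/E_e$. A linear measurement of $w$ takes one exact query. The maximizing coordinate $e^*$ has law $W$, and $1/w(e^*)$ is a rate-one exponential.

For $R\ge1$, it follows that $\Pr[w(e^*)>R]\le1/R$. Moreover,
$$\mathbb E\sum_ew(e)^2\mathbf 1\{w(e)\le R\}\le\sum_eW(e)\int_{1/R}^\infty t^{-2}\,dt=R.$$
Hence $\Pr[\|w\|_2>R]\le2/R$. Put $\eta=\varepsilon/20$. With probability at least $1-3\eta$, we have both $w(e^*)\ge\eta$ and $\|w\|_2\le1/\eta$.

Hash the coordinates independently into $\lceil C^2\eta^{-5}\rceil$ buckets. By Markov's inequality, the other coordinates in the bucket of $e^*$ then have norm at most $\eta/C$, except with probability $\eta$. Run the recovery algorithm $\lceil\log_2(1/\eta)\rceil$ times in each bucket. Measure all candidates and keep the largest. This returns $e^*$ with probability at least $1-5\eta$, using $O_\varepsilon(\log(n+1))$ queries.

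Repeat independently $k$ times, and output a hypothesis with the fewest errors on the recovered list. If a fraction $f$ of recoveries fail, its error on the true sample is at most $2f$. The standard VC bound makes the expected largest deviation between sample error and loss $O(\sqrt{\operatorname{VC}(\mathcal H)/k})$. The expected loss is at most this quantity plus $10\eta$. Taking $k=O(\operatorname{VC}(\mathcal H)/\varepsilon^2)$ proves Theorem 7(a). ∎

### D.2. Residual updates and rescaling

Let $\zeta_0>0$ be sufficiently small in terms of $d$ and $\varepsilon$. Assume $2d\tau\le\min\{\zeta_0,\sqrt\tau\}$, and put
$$\zeta=\max\{2d\tau,\ \zeta_0L^{-1/3}\}.$$
Let $F$ be the set of vectors in the unit ball that strictly represent the target. It contains a ball of radius $2^{-L-2}$.

Maintain a function $f:X\to[-1,1]$ and an invertible matrix $A$ with $F\subseteq\{Au:\|u\|\le1\}$. Start with $f=0$ and $A=I$. In each round, put $v(z)=A^\top\phi(z)/\|A^\top\phi(z)\|$ and estimate
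$$r=\mathbb E[(h-f)v],\qquad\Sigma=\mathbb E[\,|h-f|\,vv^\top].$$
With $O(d^2)$ queries we obtain $\hat r$ and a symmetric $\hat\Sigma$, with Euclidean and operator errors at most $\zeta$. Use the first applicable case.

**Stop if $\|\hat\Sigma\|\le\varepsilon/(2d)$.** Output $\operatorname{sign}f$. Its loss is at most $\mathbb E|h-f|=\operatorname{tr}\Sigma\le\varepsilon/2+d\zeta\le\varepsilon$.

**Update if $\|\hat r\|\ge3\zeta$.** Replace $f$ by $f+\langle\hat r,v\rangle$, clipped to $[-1,1]$. The quantity $\mathbb E(h-f)^2$ decreases by at least
$$2\langle r,\hat r\rangle-\|\hat r\|^2\ge3\zeta^2.$$
It starts at one, so there are $O_{d,\varepsilon}(L^{2/3})$ updates.

**Otherwise rescale.** Now $\|r\|\le4\zeta$. If $Au\in F$, then $(h-f)\langle u,v\rangle\ge0$ and $|\langle u,v\rangle|\le1$ everywhere. Consequently
$$u^\top\Sigma u\le\langle u,r\rangle\le4\zeta.$$
Since $0\preceq\Sigma\preceq2I$, we get $\|\hat\Sigma u\|\le\sqrt{8\zeta}+\zeta\le4\sqrt\zeta$.

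Let $e$ be a unit eigenvector of $\hat\Sigma$ whose eigenvalue has largest magnitude. Then $|\langle e,u\rangle|\le\sigma$, where $\sigma=8d\sqrt\zeta/\varepsilon$. The replacement
$$A\leftarrow\sqrt2\,A\big(I-(1-\sigma)ee^\top\big)$$
therefore preserves the containment of $F$. It multiplies $|\det A|$ by $2^{d/2}\sigma\le\zeta^{1/4}$. Containment forces $|\det A|\ge2^{-d(L+2)}$, so there are at most $4d(L+2)/\log_2(1/\zeta)$ rescalings.

Finally, $\log(1/\zeta)=\Omega(\min\{b,\log L\})$ and $L^{2/3}=O(L/\log L)$. This proves Theorem 7(b). ∎

## Appendix E. The moment learner

We prove Theorem 8. Let $\mu(S)=D(S\cap\{h=-1\})$. This measure is supported on the target line. Query $\mu(X)$, and output the all-positive predictor if the answer is at most $\varepsilon/2$. Otherwise $\mu(X)>\varepsilon/2-\tau$.

**Shrinking area.** Maintain a parallelogram containing the target parameters $(\alpha,\beta)$, initially $[0,N]\times[0,2N^2]$. Use affine coordinates $u$ in which it is $[-1,1]^2$. For each point $p=(x,y)$, divide the equation $\alpha x+\beta=y$ by its coefficient of largest magnitude in these coordinates. It takes one of the forms
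$$u_1+\lambda_pu_2=c_p\qquad\text{or}\qquad\lambda_pu_1+u_2=c_p,\qquad|\lambda_p|\le1.$$
On the support of $\mu$, the target satisfies this equation, so $|c_p|\le2$.

Query the mass of each of the two types. Select the type with the larger answer $\hat a$, say the first. Then $\hat a\ge\varepsilon/4-3\tau/2\ge\varepsilon/8$. On this type, query $\int\lambda_p\,d\mu$ and $\int(c_p/2)\,d\mu$, clipping the latter integrand to $[-1,1]$. Call the answers $\hat\lambda$ and $\hat c$. Integrating the equations shows that the target satisfies
$$|\hat au_1+\hat\lambda u_2-2\hat c|\le4\tau,\qquad|u_2|\le1.$$
This is the new parallelogram. Its area is $4\tau/\hat a\le32\tau/\varepsilon$ times the old area.

After $O(1+\log N/\log(\varepsilon/\tau))$ rounds, the area is below $1/2$. A nondegenerate lattice triangle has area at least $1/2$, so the remaining integer candidates are collinear. If only one remains, output its row.

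**Finding the row.** If a point $p$ lies on two candidate lines, its equation describes the parameter line containing all candidates. This determines $p$. Remove this exceptional point, if it exists, and call the remaining domain $X'$. Query $\mu(X')$ and denote the answer by $\hat\mu$.

If $\hat\mu\le\varepsilon/2$, predict $+1$ on $X'$. At the exceptional point, predict $-1$ exactly when the answer to $\mu(\{p\})$ exceeds $\tau$. The loss is at most $\varepsilon/2+3\tau\le\varepsilon$.

Otherwise number the candidates. Each negative point of $X'$ determines the target's number. Maintain an interval containing that number and rescale it to $[0,1]$, so that the target has position $t$. Query the integral over $X'$ of the position determined by each point, clipped to $[0,1]$ and set to zero on points lying on no candidate.

The expectation is $\mu(X')t$. Dividing the answer by $\hat\mu$ estimates $t$ within $4\tau/\varepsilon$. Each query thus multiplies the interval's length by at most $8\tau/\varepsilon$. There are at most $2N^3$ candidates, so the stated budget identifies the target. ∎

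## Appendix F. General bounds for randomized learners

### F.1. One query per counterexample

Identify $X$ with $[Q]$. Define $t_0=\varepsilon/2$ and $t_{i+1}=(t_i/4)^{Q+1}/Q$. Choose $i$ uniformly from $\{0,\dots,\lceil2Q/\varepsilon\rceil-1\}$. With probability at least $1-\varepsilon/2$, no point mass lies in $(t_{i+1},t_i]$. Assume this event, and put $s=t_i/4$. Call a point heavy if its mass exceeds $t_i$. The other points have total mass at most $s^{Q+1}$.

Let $g$ be the current predictor of an optimal online learner. Query
$$q(z,y)=s^z\,\mathbf 1\{y\ne g(z)\}.$$
If $z$ is the first heavy point where $g$ errs, the answer lies in $(4s^{z+1},2s^z]$. If there is no such point, the answer is at most $s^{Q+1}$. These ranges are disjoint.

In the first case, give $(z,-g(z))$ to the online learner. In the second, output $g$, whose loss is at most $\varepsilon/2$. After $\operatorname{Ldim}(\mathcal H)$ counterexamples the predictor equals the target, since otherwise another mistake could be forced. Stop at this budget on every run. The expected loss is at most $\varepsilon$.

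### F.2. Volumes of transcripts

For a deterministic algorithm making $k$ linear measurements, let $\Phi(x)\in\mathbb R^k$ be its transcript on the vector $x$. Let $A(y)$ be the matrix of measurements along transcript $y$. Induction on the measurements shows that $\Phi(x)=y$ exactly when $A(y)x=y$.

**Lemma 12 (Parallel slices).** Let $P,P'$ be parallel affine spaces with direction space $E$. Let $F$ be a Borel set of transcripts. Suppose each $y\in F$ is produced by a point of $P'$ and has $A(y)$ injective on $E$. Then
$$\operatorname{vol}\{x\in P:\Phi(x)\in F\}\le\operatorname{vol}\{x\in P':\Phi(x)\in F\},$$
where zero-dimensional volume is counting measure.

**Proof.** Induct on $k$. If $k=0$ and $F$ is nonempty, then $E=0$ and both sides equal one.

Suppose the first measurement vanishes on $E$. It is constant on each space. If the constants differ, the left side is zero. If they agree, apply induction to the remaining measurements.

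Otherwise slice both spaces by the first answer. Corresponding slices are parallel, and induction applies to them and to the continuations in $F$. Integrate over that answer; the Jacobian is the same for both spaces. ∎

Now fix a shattered set of size $d\ge1$. Choose uniform labels $\sigma\in\{-1,+1\}^d$ and independent weights uniform in $[1,1+\gamma]$. This gives a vector $W$ on the $2d$ labeled examples. Fix the learner's seed and run it with $k=m+1$ linear measurements, the first being total mass. Let $F_\sigma$ be the set of transcripts whose output makes at most $(1/2-\gamma)d$ mistakes on $\sigma$.

For a set $B$ of labeled examples, let $\Delta_B$ be the simplex of nonnegative vectors supported on $B$ with mass at most $2d$. Put $y=\Phi(W)$. By Carathéodory's theorem for cones, there is $t\ge0$ with $A(y)t=y$ whose support $B\subseteq\operatorname{supp}W$ indexes independent columns. In particular, $|B|\le k$ and $t\in\Delta_B$.

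For each such $B$, let $F_{\sigma,B}$ consist of the transcripts in $F_\sigma$ that are produced on $\Delta_B$ and have independent $B$-columns. These conditions are Borel. Condition on $\sigma$ and the weights outside $B$. Then $W$ has density at most $\gamma^{-|B|}$ on a translate of $\mathbb R^B$. Each transcript in $F_{\sigma,B}$ has a unique preimage in $\mathbb R^B$, and that preimage lies in $\Delta_B$. Lemma 12 and a union bound give
$$\Pr[\Phi(W)\in F_\sigma\mid\sigma]\le\sum_{|B|\le k}\gamma^{-|B|}\operatorname{vol}\{t\in\Delta_B:\Phi(t)\in F_\sigma\}.$$
We let the sum range over all sets $B$ of at most $k$ labeled examples, so its range does not depend on $\sigma$.

For fixed $t$, Hoeffding's inequality gives $\Pr_\sigma[\Phi(t)\in F_\sigma]\le e^{-2\gamma^2d}$. For $k\le d$, averaging yields
$$\Pr[\Phi(W)\in F_\sigma]\le e^{-2\gamma^2d}\sum_{j\le k}\binom{2d}{j}\frac{(2d/\gamma)^j}{j!}\le e^{-2\gamma^2d}\left(\frac{2ed}{\gamma k}\right)^{2k}.$$

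Suppose $k\le cd$ for a sufficiently small $c=c(\gamma)$. Then $d\ge1/c$, and the last expression is at most $e^{-\gamma^2d}\le\gamma$. By (1), the average loss exceeds $\varepsilon$ for every seed. Hence $m+1>cd$. Since also $m\ge1$, we obtain $m\ge cd/2$, completing Theorem 9. ∎

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021. arXiv:2108.04190.
- N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 2005.
- A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
- T. M. Chan and E. Y. Chen. Multi-pass geometric algorithms. *Discrete Comput. Geom.*, 2007.
- J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*, 2008.
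- V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *J. Comput. Syst. Sci.*, 2012. arXiv:1002.3183.
- V. Feldman. A general characterization of the statistical query complexity. COLT, 2017. arXiv:1608.02198.
- H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. RANDOM, 2022.
- P. Indyk, E. Price, and D. P. Woodruff. On the power of adaptivity in sparse recovery. FOCS, 2011. arXiv:1110.3850.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- J. Lehec. On the Yao–Yao partition theorem. *Arch. Math.*, 2009.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- S. Mausberg. Manuscript separating distribution-independent statistical-query learning from dimension complexity, 2026.
- P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.
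- S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
- E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. SODA, 2013. arXiv:1205.3518.
- A. C. Yao and F. F. Yao. A general approach to $d$-dimensional geometric queries. STOC, 1985.
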